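# On the Representation of Non-Linear Group Equivariant Non-Expansive Operators *via* Permutants

Claude

*Autonomous unpublished manuscript*

Conti, Frosini and Quercioli proved that a permutant and a rescaled symmetric polynomial produce a Group Equivariant Non-Expansive Operator (GENEO). They conjectured that their method approximates every GENEO when the group acts transitively on a finite set. We extend their theorem to conjugation-invariant functions and prove its converse. On $n\ge3$ points, a single permutant with fewer than $n^4$ elements represents every equivariant operator of every transitive group, and polynomial operators are represented by polynomials of the same degree. The optimal Lipschitz constant for representing all GENEOs is either $1$ or $2$, and we determine which value occurs. We also settle the conjecture. With non-expansive symmetric functions, it fails for every non-trivial transitive group. With arbitrary symmetric functions, it holds exactly for the wreath products of a symmetric group by a regular group, apart from the regular groups of orders $2$, $3$ and $4$.

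**Keywords:** GENEO, permutant, symmetric function, representation theorem, wreath product, distinct subset sums

## 1. INTRODUCTION

Group equivariant non-expansive operators (GENEOs) model observers who respect the symmetries of their data and do not amplify errors. They arose in Topological Data Analysis (Frosini and Jabłoński, 2016) and were later proposed as components of learning systems (Bergomi et al., 2019). To search a space of GENEOs one needs a way of producing its elements, together with a guarantee that none are missed.

Permutants, which are finite sets of permutations stable under conjugation by the equivariance group, were introduced for the first purpose by Camporesi et al. (2018). For linear operators the guarantee is known. Bocchi et al. (2023) showed that every linear GENEO of a finite transitive group is a weighted sum over a permutant. Conti et al. (2026) extended this to linear operators between different domains, using the generalized permutants of Ahmad et al. (2023).

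The closest non-linear result is Theorem 5.1 of Conti et al. (2022): a symmetric polynomial, evaluated along a permutant and divided by an explicit constant, gives a GENEO. Those authors conjectured that symmetric functions and permutants produce, or at least approximate, all GENEOs of a finite transitive group. They also observed that invariance under conjugation would be enough for equivariance, and left that extension for future work. To our knowledge the conjecture has remained open, and no non-linear representation theorem by permutants has been proved.

Our main result, Theorem 5.4, turns the extended construction into a characterization. The permutations that move at most four points form a permutant which represents every equivariant operator, with no increase of degree in the polynomial case. Unless the group has a specific obstruction, an operator is a GENEO if and only if it comes from a non-expansive conjugation-invariant function. Primitive groups, groups of odd order and groups with a regular subgroup are all unobstructed. For obstructed groups the best Lipschitz constant is exactly $2$. In all cases, polynomials of degree at most $d$ produce GENEOs within $10n^{3/2}/d$ of any given GENEO on $n$ points. Theorem 5.6 gives a version for two different domains.

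We then determine how far symmetric functions can go. One explicit GENEO has distance at least $1/4$ from all operators given by Theorem 5.1 of Conti et al. (2022), whatever the group. The conjecture can also be read more generously, with no restriction on the symmetric function. Theorem 6.3 lists all groups for which that reading is true.

Universality has also been studied for equivariant neural networks. Maron et al. (2019) found an obstruction coming from the orbits of the group on pairs of points, and Pál (2026) showed that it is not the only one. The necessity part of Theorem 6.3 starts from a similar observation, for a different class of operators.

Section 2 fixes the notation. Section 3 gives the extended construction, and section 4 treats polynomial approximation. Section 5 proves the representation theorems, and section 6 settles the conjecture. The Appendix constructs the permutants needed in section 6.

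## 2. MATHEMATICAL SETTING

Let $X$ be a non-empty set and $\Phi$ a non-empty set of bounded real functions on $X$, compact in the max-norm. Let $\mathrm{Im}(\Phi)$ be the set of their values. We denote by $\mathrm{Aut}_\Phi(X)$ the group of permutations $g$ of $X$ with $\Phi\circ g=\Phi$, and we fix a subgroup $G$ of it. The stabilizer of $x$ in $G$ is $G_x$. All distances and Lipschitz constants refer to max-norms, and *non-expansive* means $1$-Lipschitz.

### 2.1. Group Equivariant Non-Expansive Operators

**Definition 2.1.** A map $F:\Phi\to\mathbb R^X$ is a **GEO** if
$$F(\varphi\circ g)(x)=F(\varphi)(gx)\qquad(\varphi\in\Phi,\ g\in G,\ x\in X).\tag{2.1}$$
A non-expansive GEO is a **GENEO**. The distance between two operators is $\sup_\varphi\|F(\varphi)-F'(\varphi)\|_\infty$. For finite $X$, an operator is **polynomial of degree at most $d$** if each $F(\varphi)(x)$ is a polynomial of total degree at most $d$ in the values of $\varphi$.

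**Remark 2.2.** Let $G$ be transitive and $o\in X$. The formula $F(\varphi)(go)=f(\varphi\circ g)$ gives a bijection between GEOs $F$ and $G_o$-invariant functions $f:\Phi\to\mathbb R$. It preserves distances, Lipschitz constants and degrees. This reduction is standard (cf. Sannai et al., 2019).

### 2.2. Permutants

**Definition 2.3** (Camporesi et al., 2018). A **permutant** for $G$ is a finite set $H\subseteq\mathrm{Aut}_\Phi(X)$ with $gHg^{-1}=H$ for all $g\in G$. We take permutants to be non-empty.

Put $v(\varphi,x)=(\varphi(hx))_{h\in H}\in\mathbb R^H$. A real function $\mathcal S$ on $\mathrm{Im}(\Phi)^H$ defines the operator
$$\mathcal S_H(\varphi)(x)=\mathcal S(v(\varphi,x)).$$

**Lemma 2.4.** *Let $\Gamma$ be a group of coordinate permutations of $\mathbb R^N$. A $\Gamma$-invariant $L$-Lipschitz function $s$ on a non-empty $\Gamma$-stable set $V$ has a $\Gamma$-invariant $L$-Lipschitz extension to $\mathbb R^N$.*

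*Proof:* Use the extension $z\mapsto\inf_{z'\in V}\big(s(z')+L\|z-z'\|_\infty\big)$ of McShane (1934). $\square$

## 3. BUILDING GENEOS FROM CONJUGATION-INVARIANT FUNCTIONS

The following weakening of symmetry was suggested in section 7 of Conti et al. (2022).

**Definition 3.1.** For $z\in\mathbb R^H$ and $g\in G$, put $(z^g)_h=z_{ghg^{-1}}$. A function $\mathcal S$ is **conjugation-invariant** if $\mathcal S(z^g)=\mathcal S(z)$ for all $z$ and $g$.

**Proposition 3.2.** *If $\mathcal S$ is conjugation-invariant, then $\mathcal S_H$ is a GEO. If $\mathcal S$ is also $L$-Lipschitz on $\mathrm{Im}(\Phi)^H$, with $L>0$, then $\mathcal S_H/L$ is a GENEO.*

*Proof:* Since $\varphi(ghx)=\varphi((ghg^{-1})gx)$, we have
$$v(\varphi\circ g,x)=v(\varphi,gx)^g,\tag{3.1}$$
which gives (2.1). Moreover, $\|v(\varphi,x)-v(\psi,x)\|_\infty\le\|\varphi-\psi\|_\infty$. $\square$

Theorem 5.1 of Conti et al. (2022) is the case in which $\mathcal S$ is a symmetric polynomial and $L$ is an explicit bound for its Lipschitz constant.

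**Example 3.3.** Let $G$ be the dihedral group acting on $X=\mathbb Z_n$, with $n\ge5$, and let $\Phi=[0,1]^X$. The translations by $\pm1,\pm2$ form a permutant. The function
$$\mathcal S(z)=\max\{\min(z_1,z_2),\min(z_{-1},z_{-2})\}$$
is conjugation-invariant and non-expansive, so it gives a GENEO. Remark 6.7 will show that symmetric functions cannot approximate this GENEO.

## 4. APPROXIMATING WITH NON-EXPANSIVE POLYNOMIALS

Dividing a polynomial approximation by a large constant destroys the approximation. We therefore need approximating polynomials that are already non-expansive. They can be obtained by classical smoothing with a kernel of Jackson type.

**Proposition 4.1.** *Let $f:[0,1]^N\to\mathbb R$ be non-expansive and invariant under a group $\Gamma$ of coordinate permutations. For each $d\ge1$ there is a $\Gamma$-invariant polynomial $p$ of degree at most $d$ which is non-expansive on $[0,1]^N$ and satisfies $|f-p|\le10N^{3/2}/d$ there.*

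*Proof:* Extend $f$ to a bounded non-expansive function on $\mathbb R^N$ by truncating each coordinate to $[0,1]$. Let $Z$ be a random vector whose coordinates are independent with density $\frac3{2\pi}(\sin t/t)^4$. This density has second moment $3/4$, and its Fourier transform is supported in $[-4,4]$.

Set $\tau=d/(4eN)$ and $u(z)=\mathbb E f(z+Z/\tau)$. Then $u$ is smooth and non-expansive, and
$$|u-f|\le\sqrt{3N/4}\,/\tau<9.5\,N^{3/2}/d.$$

If $\|\xi\|_\infty\le1$, then $\partial_\xi u$ is bounded by $1$ and has spectrum in $[-4\tau,4\tau]^N$. Bernstein's inequality states that $\|k'\|_\infty\le\sigma\|k\|_\infty$ for a bounded function $k$ on $\mathbb R$ with spectrum in $[-\sigma,\sigma]$ (Boas, 1954, Chapter 11). Applied in each variable, it bounds all partial derivatives of order $d$ of $\partial_\xi u$ by $(4\tau)^d$.

Let $P$ be the Taylor polynomial of degree $d$ of $u$ at the center $c$ of the cube. Then $\partial_\xi P$ is the Taylor polynomial of degree $d-1$ of $\partial_\xi u$. Hence, on the cube,
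$$|\partial_\xi(u-P)|\le\frac{(2\tau N)^d}{d!}\le2^{-d}=:\eta .$$
So $P$ is $(1+\eta)$-Lipschitz there, and $|u-P|\le\eta/2$.

The polynomial $P(c)+(P-P(c))/(1+\eta)$ is non-expansive on the cube and lies within $\eta/2$ of $P$. Since $\eta\le1/(2d)$, its average over $\Gamma$ has all the required properties. $\square$

## 5. EVERY GENEO COMES FROM A PERMUTANT

From now on $X$ has $n$ elements and $\Phi=[0,1]^X$, so that $\mathrm{Aut}_\Phi(X)=\mathrm{Sym}(X)$. Up to Corollary 5.5, we assume that $G$ is transitive and $n\ge3$. Transitivity is necessary: every $\mathcal S_H$ takes constant functions to constant functions, whereas the operator taking all signals to the indicator of one orbit is a GENEO.

Let $H_4$ be the set of permutations that move at most four points. It is a permutant for every $G$, and $|H_4|<n^4$. If $x\ne y$ and $a\ne b$, some permutation supported in $\{x,y,a,b\}$ takes $(x,y)$ to $(a,b)$, and it belongs to $H_4$.

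**Definition 5.1.** The group $G$ is **obstructed** if there are points $x\ne y$ and $a,b$ such that every $g\in G$ with $gx=y$ fixes $a$ or $b$.

For example, let $A_4$ act on the six vectors $\pm e_i$ of $\mathbb R^3$, as the group generated by cyclic permutations of the coordinates and half-turns about the axes. This action is obstructed, since the two elements taking $e_1$ to $-e_1$ fix $e_2$ and $e_3$, respectively.

**Lemma 5.2.** *For $x\ne y$ and any $a$, some $g\in G$ satisfies $gx=y$ and $ga\ne a$. Moreover, $G$ is unobstructed if it has a regular subgroup, has odd order, or is primitive.*

*Proof:* Let $C=g_0G_x$ be the set of elements taking $x$ to $y$. If $C\subseteq G_a$, then $g_0\in G_a$ and $G_x\subseteq G_a$. The two stabilizers have the same order, so $g_0\in G_x$, a contradiction.

A regular subgroup contains an element of $C$ without fixed points, so it excludes an obstruction.

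Each of $C\cap G_a$ and $C\cap G_b$ is empty or a coset of a proper subgroup of $G_x$. If they cover $C$, then $K=G_x\cap G_a$ has index $2$ in both $G_x$ and $G_a$, so $|G|$ is even. If $G$ were also primitive, then $K$ would be normal in $\langle G_x,G_a\rangle=G$, and hence trivial. Then $G$ would be dihedral, and its cyclic normal subgroup of index $2$ would be transitive, hence regular. This is a contradiction. $\square$

**Lemma 5.3.** *Let $H=H_4$. Put $\lambda=2$ if $G$ is obstructed, and $\lambda=1$ otherwise. For all $\varphi,\psi\in\Phi$ and $x,y\in X$ there is $g\in G$ with $gx=y$ and*
$$\|\varphi-\psi\circ g\|_\infty\le\lambda\,\|v(\varphi,x)-v(\psi,y)\|_\infty .$$

*Proof:* Let $D=\|v(\varphi,x)-v(\psi,y)\|_\infty$. If $x=y$, then $D=\|\varphi-\psi\|_\infty$ and we take $g=\mathrm{id}$. Otherwise,
$$D=\max_{a\ne b}|\varphi(a)-\psi(b)|.$$
Put $\delta=\varphi-\psi$, and call $a$ *exceptional* if $|\delta(a)|>D$. For any $g$, we have $|\varphi(a)-\psi(ga)|\le D$ unless $a$ is exceptional and fixed by $g$.

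For $a\ne b$,
$$|\delta(a)+\delta(b)|\le|\varphi(a)-\psi(b)|+|\varphi(b)-\psi(a)|\le2D.$$
So $\delta$ has opposite signs at any two exceptional points, and there are at most two of them. If there is at most one, Lemma 5.2 gives $g$ with $gx=y$ that fixes no exceptional point. If $G$ is unobstructed, such a $g$ exists by definition.

In the remaining case, let $a,b$ be exceptional and let $c$ be a third point. Comparison with $\psi(c)$ gives $|\varphi(a)-\varphi(b)|\le2D$, and comparison with $\varphi(c)$ gives $|\psi(a)-\psi(b)|\le2D$. Therefore
$$|\delta(a)|+|\delta(b)|=|\delta(a)-\delta(b)|\le4D.$$
We may assume that $|\delta(b)|\le2D$. By Lemma 5.2 we can choose $g$ with $gx=y$ that moves $a$. $\square$

**Theorem 5.4.** *Let $G$ be transitive on $n\ge3$ points, let $H=H_4$, and let $F:\Phi\to\mathbb R^X$.*

1. *$F$ is a GEO if and only if $F=\mathcal S_H$ for a conjugation-invariant function $\mathcal S$.*
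2. *$F$ is a polynomial GEO of degree at most $d$ if and only if $F=p_H$ for a conjugation-invariant polynomial $p$ of degree at most $d$.*
3. *If $G$ is unobstructed, $F$ is a GENEO if and only if $F=\mathcal S_H$ for a non-expansive conjugation-invariant function $\mathcal S$.*
4. *If $G$ is obstructed, every GENEO equals $\mathcal S_H$ for a $2$-Lipschitz conjugation-invariant function $\mathcal S$. For some GENEO no smaller constant is possible, with any permutant.*

*Proof:* The "if" statements follow from Proposition 3.2 and the linearity of $v$ in $\varphi$.

Let $F$ be a GEO and $V=\{v(\varphi,x):\varphi\in\Phi,\ x\in X\}$. With $g$ as in Lemma 5.3,
$$F(\varphi)(x)-F(\psi)(y)=F(\varphi)(x)-F(\psi\circ g)(x).$$
Thus $s(v(\varphi,x)):=F(\varphi)(x)$ is well defined on $V$, and it is $\lambda$-Lipschitz when $F$ is a GENEO. By (2.1) and (3.1), the set $V$ is stable under $z\mapsto z^g$ and $s$ is invariant. Extending $s$ by zero proves (1). Lemma 2.4 proves (3) and the first assertion of (4).

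*Sharpness in (4).* Take $x,y,a,b$ as in Definition 5.1. Lemma 5.2 shows that $a\ne b$. Let $\varphi$ equal $1$ at $a$, $0$ at $b$ and $1/2$ elsewhere, and let $\psi=1-\varphi$. The formula
$$F(\theta)(c)=\min\{\|\theta-\psi\circ g\|_\infty: g\in G,\ gc=y\}$$
defines a GENEO. We have $F(\psi)(y)=0$. We also have $F(\varphi)(x)=1$, because each $g$ with $gx=y$ fixes $a$ or $b$.

For any permutation $h$, the points $hx$ and $hy$ are distinct, so $|\varphi(hx)-\psi(hy)|\le1/2$. Hence a function representing $F$ on any permutant has Lipschitz constant at least $2$.

*Proof of (2).* Call a matrix $M\in\mathbb R^{X\times X}$ *balanced* if all its row sums and column sums equal the same number. We claim that for each balanced $M$ there is a linear form $\ell_M$ on $\mathbb R^H$ with
$$\ell_M(v(\varphi,y))=(M\varphi)(y)\qquad\text{for all }\varphi,y.$$
For $M=I$, take $z_{\mathrm{id}}$. For $M=(e_x-e_{x'})(e_a-e_b)^{\mathsf T}$, with $x\ne x'$ and $a\ne b$, choose $h$ supported in $\{x,x',a,b\}$ with $hx=a$ and $hx'=b$, and take $z_h-z_{h\circ(x\,x')}$. These matrices span the balanced matrices, which proves the claim.

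Let $J$ have all entries $1/n$, let $t$ be the mean of $\varphi$, and put $u=(I-J)\varphi$. The form $\mu=\ell_J$ has value $t$ at every $v(\varphi,y)$. For $x\ne x'$, the claim also gives linear forms $\ell_{x,x',a}$ whose value at $v(\varphi,y)$ is $u(a)$ if $y=x$, is $-u(a)$ if $y=x'$, and is $0$ otherwise.

Expand the polynomial GEO $F$ around the constant function $t$:
$$F(\varphi)(x)=q(t)+\sum_{0\le i<d}t^i(M_iu)(x)+Q_x(t,u).$$
Here $\sum_i t^iM_i$ is the Jacobian matrix at that constant function, and every monomial of $Q_x$ has degree at least $2$ in $u$. By (2.1) and transitivity, $q$ does not depend on $x$. Differentiating (2.1) gives $M_i(gx,ga)=M_i(x,a)$, so each $M_i$ is balanced. The first two terms are therefore represented by
$$q(\mu)+\sum_{0\le i<d}\mu^i\,\ell_{M_i(I-J)}.$$

For each $x$, choose $x',x''$ so that $x,x',x''$ are distinct. Replace each monomial $t^iu(a_1)\cdots u(a_k)$ of $Q_x$ by
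$$\mu^i\,\ell_{x,x',a_1}\prod_{j=2}^k\ell_{x,x'',a_j}.$$
At $v(\varphi,y)$ this equals the original monomial if $y=x$. It vanishes if $y\ne x$, because $k\ge2$.

Adding all these terms gives a polynomial of degree at most $d$ that agrees with $s$ on $V$. Its average under $z\mapsto z^g$ still agrees with $s$ on $V$, and is conjugation-invariant. $\square$

**Corollary 5.5.** *In the setting of Theorem 5.4, let $F$ be a GENEO and $d\ge1$. There is a conjugation-invariant polynomial $p$ of degree at most $d$ such that $p_H$ is a GENEO within $10n^{3/2}/d$ of $F$. If $G$ is unobstructed, $p$ itself can be chosen non-expansive on $[0,1]^H$, with error at most $10|H|^{3/2}/d$.*

*Proof:* For the first assertion, apply Proposition 4.1 to the function $f$ of Remark 2.2, with $\Gamma=G_o$, and then use Theorem 5.4(2). For the second, apply Proposition 4.1 to the function given by Theorem 5.4(3). $\square$

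The obstruction arises because elements of a permutant are injective. It disappears for the generalized permutants of Ahmad et al. (2023).

Let $G\le\mathrm{Sym}(X)$ now be arbitrary, let $Y$ be finite and non-empty, and let $T:G\to\mathrm{Sym}(Y)$ be a homomorphism. A generalized permutant is a set $H$ of maps $Y\to X$ stable under $h\mapsto ghT(g)^{-1}$. We define $v$, $\mathcal S_H$ and conjugation-invariance as before, using this action.

Let $h_{y,a,b}$ take $y$ to $a$ and every other point to $b$. These maps, with $a=b$ allowed, form a generalized permutant $H_*$ with at most $|Y||X|^2$ elements.

**Theorem 5.6.** *Let $T(G)$ be transitive on $Y$. A map $F:[0,1]^X\to\mathbb R^Y$ is non-expansive and satisfies $F(\varphi\circ g)=F(\varphi)\circ T(g)$ for all $\varphi,g$ if and only if $F=\mathcal S_{H_*}$ for a non-expansive conjugation-invariant $\mathcal S$. The same holds with "non-expansive" replaced, in both places, by "polynomial of degree at most $d$".*

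*Proof:* Identity (3.1) becomes $v(\varphi\circ g,y)=v(\varphi,T(g)y)^g$, which gives sufficiency as before.

The distance $\|v(\varphi,y)-v(\psi,y')\|_\infty$ equals $\|\varphi-\psi\|_\infty$ if $y=y'$. If $y\ne y'$, it equals $\max_{a,b}|\varphi(a)-\psi(b)|$, which bounds $\|\varphi-\psi\circ g\|_\infty$ for every $g$, including one with $T(g)y=y'$. So for non-expansive $F$, the function $v(\varphi,y)\mapsto F(\varphi)(y)$ is well defined, invariant and non-expansive. Lemma 2.4 extends it.

For polynomial $F$, fix $b\in X$. By transitivity $F$ takes constants to constants, so
$$F(\varphi)(y)=q(\varphi(b))+\sum_a(\varphi(a)-\varphi(b))\,Q_{y,a}(\varphi),\qquad\deg Q_{y,a}<d.$$
Write $z_c$ for the coordinate indexed by the constant map with value $c$. At $v(\varphi,y')$, the form $z_{h_{y,a,b}}-z_b$ equals $\varphi(a)-\varphi(b)$ if $y'=y$, and $0$ otherwise. Hence $F$ is represented by
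$$q(z_b)+\sum_{y,a}(z_{h_{y,a,b}}-z_b)\,Q_{y,a}\big((z_c)_{c\in X}\big),$$
and also by the average of this polynomial over $G$. $\square$

## 6. THE EXACT REACH OF SYMMETRIC FUNCTIONS

We return to ordinary permutants and fix $o\in X$. The **weight** of $y\in X$ is
$$w_H(y)=|\{h\in H:ho=y\}|,$$
and we write $w_H(A)=\sum_{y\in A}w_H(y)$. For symmetric $\mathcal S$, the number $\mathcal S_H(\varphi)(o)$ depends only on the multiset in which each $\varphi(y)$ is listed $w_H(y)$ times. Put
$$d_H(\varphi,\psi)=\min_{\pi\in\mathrm{Sym}(H)}\max_{h\in H}|\varphi(ho)-\psi(\pi(h)o)|.$$
If $\mathcal S$ is symmetric and $L$-Lipschitz, then
$$|\mathcal S_H(\varphi)(o)-\mathcal S_H(\psi)(o)|\le L\,d_H(\varphi,\psi).\tag{6.1}$$

The GENEOs in Corollary 3.4 and Theorem 5.1 of Conti et al. (2022) all come from symmetric functions that are non-expansive on $[0,1]^H$. These operators are never dense when $n\ge2$.

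**Proposition 6.1.** *Let $n\ge2$ and let $G\le\mathrm{Sym}(X)$ be arbitrary. The GENEO*
$$F(\varphi)(x)=\max\Big\{\big|\varphi(x)-\tfrac34\big|,\ \max_{y\ne x}\big|\varphi(y)-\tfrac14\big|\Big\}$$
*has distance at least $1/4$ from $\mathcal S_H$, for every permutant $H$ and every non-expansive symmetric $\mathcal S$.*

*Proof:* Let $\varphi_{a,b}$ equal $a$ at $o$ and $b$ elsewhere, and put $\psi=\varphi_{3/4,1/4}$. Let $\alpha=w_H(o)$ and $\beta=|H|-\alpha$.

If $\alpha\le\beta$, take $\varphi=\varphi_{0,1/2}$ and match its $\alpha$ copies of $0$ with copies of $1/4$. If $\alpha>\beta$, take $\varphi=\varphi_{1/2,1}$ and match its $\beta$ copies of $1$ with copies of $3/4$. All remaining entries for $\varphi$ equal $1/2$, so $d_H(\varphi,\psi)\le1/4$.

In both cases $F(\varphi)(o)-F(\psi)(o)=3/4$. By (6.1), the error is at least $1/4$ at one of these two signals. $\square$

We now drop all restrictions on the symmetric function. The orbits of $G_o$ are called *suborbits*. Conjugation by $G_o$ shows that $w_H$ is constant on each of them. Let $\widehat G_o\supseteq G_o$ be the group of all permutations of $X$ that preserve each suborbit.

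**Definition 6.2.** A permutant $H$ is **separating** if, for $A,B\subseteq X$, the equality $w_H(A)=w_H(B)$ implies $|A\cap O|=|B\cap O|$ for every suborbit $O$.

For a finite group $R$, we let $\mathrm{Sym}(m)\wr R$ act on $R\times\{1,\dots,m\}$. It is generated by all permutations within the *blocks* $\{s\}\times\{1,\dots,m\}$ and by left multiplication in the first coordinate. The case $m=1$ gives the regular groups, and the case $|R|=1$ gives the symmetric groups.

**Theorem 6.3.** *For a transitive group $G$ on $n$ points, the following are equivalent.*

1. *Every GENEO is a uniform limit of operators $\mathcal S_H$, where the permutant $H$ and the symmetric function $\mathcal S$ may both vary.*
2. *There is a permutant $H$ such that every GENEO equals $\mathcal S_H$ for a $(2n-1)$-Lipschitz symmetric function $\mathcal S$.*
3. *Up to relabeling $X$, the group $G$ is $\mathrm{Sym}(m)\wr R$ for some $m$ and $R$, and $G$ is not a regular group of order $2$, $3$ or $4$.*

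*For regular $G$, the constant $2n-1$ cannot be lowered, even if $H$ may depend on the GENEO.*

The proof rests on the next three results.

**Lemma 6.4.** *Conditions (1) and (2) are each equivalent to the following: $G_o=\widehat G_o$ and a separating permutant exists.*

*Proof:* Clearly (2) implies (1).

Suppose that the stated condition fails. Then for every permutant $H$ there are signals $\varphi_H,\psi_H$ in different $G_o$-orbits with $d_H(\varphi_H,\psi_H)=0$. Indeed, if $G_o\ne\widehat G_o$, take an injective signal and its composition with an element of $\widehat G_o\setminus G_o$. Otherwise, take the indicators of two sets that violate Definition 6.2.

There are finitely many permutants. After applying increasing affine maps, we may assume that different pairs take values in disjoint subintervals of $[0,1]$. Let $f$ be the distance from the set of all $\varphi_H\circ k$, where $H$ is a permutant and $k\in G_o$. By Remark 2.2, $f$ defines a GENEO. We have $f(\varphi_H)=0<f(\psi_H)$, while $\mathcal S_H(\varphi_H)(o)=\mathcal S_H(\psi_H)(o)$ for symmetric $\mathcal S$. This GENEO therefore has distance at least $\frac12\min_Hf(\psi_H)>0$ from all the operators in (1), so (1) fails.

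Conversely, let $G_o=\widehat G_o$ and let $H$ be separating. Given $\varphi,\psi$, choose $\pi$ attaining $d_H(\varphi,\psi)$. Form a bipartite multigraph on two copies of $X$, with an edge from $ho$ to $\pi(h)o$ for each $h\in H$.

A connected component with sides $A,B$ has $w_H(A)=w_H(B)$ edges. By separation, $A$ and $B$ meet each suborbit in the same number of points. So some $k\in\widehat G_o=G_o$ maps the left side of every component onto its right side. Each left vertex $y$ is joined to the right vertex $ky$ by a path with at most $2n-1$ edges. Hence every non-expansive $G_o$-invariant $f$ satisfies
$$|f(\varphi)-f(\psi)|\le\|\varphi-\psi\circ k\|_\infty\le(2n-1)\,d_H(\varphi,\psi).$$
Assign the value $f(\varphi)$ to every rearrangement of $v(\varphi,o)$. This is well defined, symmetric and $(2n-1)$-Lipschitz. Lemma 2.4 and Remark 2.2 give (2). $\square$

**Lemma 6.5.** *We have $G_o=\widehat G_o$ if and only if $G$ has the form $\mathrm{Sym}(m)\wr R$.*

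*Proof:* We use the classical argument for groups containing transpositions. Write $x\sim y$ if $x=y$ or $(x\,y)\in G$. This is a $G$-invariant equivalence relation, so its classes have a common size $m$. The group $G$ contains the product $N$ of the symmetric groups of the classes.

If $G_o=\widehat G_o$, then $G_o$ is generated by transpositions, so $G_o\subseteq N$. The stabilizer of the class of $o$ is then $NG_o=N$. Thus $R=G/N$ acts regularly on the classes, and $G=\mathrm{Sym}(m)\wr R$.

Conversely, a point stabilizer in this wreath product is $\mathrm{Sym}(m-1)\times\mathrm{Sym}(m)^{|R|-1}$, which equals $\widehat G_o$. $\square$

**Proposition 6.6.** *The group $\mathrm{Sym}(m)\wr R$ has a separating permutant if and only if it is not a regular group of order $2$, $3$ or $4$.*

This is proved in the Appendix.

*Proof of Theorem 6.3:* The equivalence follows from the three preceding results.

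For sharpness, let $G$ be regular. For each $z\in X$, list the other points as $y_1,\dots,y_{n-1}$ and put
$$\varphi_z(z)=0,\quad\varphi_z(y_i)=2i,\qquad\psi_z(z)=2n-1,\quad\psi_z(y_i)=2i-1.$$
Suppose that $z$ has minimal weight for $H$. For $0\le i<n$, match $w_H(z)$ copies of $2i$ with $2i+1$, and match all remaining copies of $2i$ with $2i-1$. This shows that $d_H(\varphi_z,\psi_z)\le1$.

Now map the ranges $[0,2n-1]$ of the $n$ pairs affinely onto subintervals of $[0,1]$ of length $\varepsilon$, at mutual distances at least $\varepsilon$. Let $f$ be the distance from the set of rescaled signals $\varphi_z$. Since $G_o$ is trivial, $f$ defines a GENEO, and $f(\psi_z)-f(\varphi_z)=\varepsilon$ for all $z$. For every $H$, some $z$ has $d_H(\varphi_z,\psi_z)\le\varepsilon/(2n-1)$. So (6.1) forces $L\ge2n-1$. $\square$

**Remark 6.7.** In Example 3.3, take $o=0$. The indicators of $\{1,2\}$ and $\{1,-2\}$ give the same multiset for every permutant, while the GENEO of that example gives them the values $1$ and $0$ at $o$. It therefore has distance at least $1/2$ from every operator built from a symmetric function.

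Even when symmetric functions suffice, they can be costly. For a regular group, a separating permutant has $2^n$ distinct subset weights, and hence at least $2^n-1$ elements. The optimal Lipschitz constant is $2n-1$. Theorem 5.4 needs fewer than $n^4$ elements and the constant $1$.

## 7. CONCLUSIONS

Permutants describe all equivariant operators on a finite transitive domain once symmetry is replaced by conjugation-invariance. Symmetric functions have this power only for the groups in Theorem 6.3.

Several questions remain. We have not determined the smallest permutant that works for a given group. Theorems 5.4 and 5.6 control the degree and the Lipschitz constant through separate representations, whereas the linear theorems control both at once. Infinite domains would call for a version based on permutant measures.

## APPENDIX: PROOF OF PROPOSITION 6.6

Let $G=\mathrm{Sym}(m)\wr R$, $r=|R|$, $n=mr$ and $o=(1,1)$. The case $n=1$ is trivial. The suborbits are $\{o\}$, the rest of its block (if $m>1$), and the other blocks.

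Write $w_H^O$ for the common weight of the points of a suborbit $O$. Then $H$ is separating exactly when
$$\sum_Oc_O\,w_H^O\ne0\quad\text{for all non-zero integer vectors }c\text{ with }|c_O|\le|O|.\tag{A.1}$$
Below, an *orbit* is an orbit of $G$ acting on $\mathrm{Sym}(X)$ by conjugation. Permutants are unions of orbits, and weights add over disjoint unions.

### A.1. The Exceptions

For a regular group, separation means that the $n$ weights have distinct subset sums. In particular, the weights are distinct positive integers, each at most $(n-1)!$. This is impossible for $n=2,3$.

For $n=4$ we use the variance argument of Erdős and Moser (Erdős, 1956). A uniformly random subset sum has variance $\frac14\sum_y w_H(y)^2$, while $16$ distinct integers have variance at least $255/12$. So $\sum_y w_H(y)^2\ge85$. This forces the weights to be $3,4,5,6$, but $3+6=4+5$.

### A.2. A Counting Argument

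The next lemma is essentially due to Linial and Radhakrishnan (2005), and uses the method of Alon and Füredi (1993).

**Lemma A.1.** *If each of $M\ge1$ linear forms on $\mathbb R^N$ has at least $2M-1$ non-zero coefficients, then there is a point of $\{0,1\}^N$ at which none of them vanishes.*

*Proof:* Otherwise, take a minimal subfamily whose zero sets cover $\{0,1\}^N$. Choose a member $\ell$ and a vertex $z$ covered only by $\ell$. There are $M$ coordinates whose flips at $z$ all strictly increase $\ell$, or all strictly decrease it. On the face through $z$ that they span, $\ell$ vanishes only at $z$.

The product of the other members is therefore non-zero at exactly one vertex of this face. But it has degree less than $M$, so its alternating sum over these vertices is zero. This is a contradiction. $\square$

Give each orbit $\Omega$ a variable in $\{0,1\}$, recording whether $\Omega\subseteq H$. Up to sign, (A.1) involves $(P-1)/2$ linear forms in these variables, where
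$$P=3(2m-1)(2m+1)^{r-1}.$$
It suffices to show that each form has at least $P$ non-zero coefficients.

Fix $c\ne0$. Let $A$ be the matrix with $A(gx,gy)=A(x,y)$ for $g\in G$, and $A(o,y)=c_O/|O|$ for $y\in O$. The function $\alpha(h)=\sum_xA(x,hx)$ is constant on orbits. By transitivity, the coefficient of the orbit $\Omega$ of $h$ is
$$\sum_{h'\in\Omega}A(o,h'o)=\frac{|\Omega|}{n}\,\alpha(h).$$

If all rows of $A$ agree, then $A$ is a non-zero constant, and $\alpha$ never vanishes. Otherwise, some $\beta=A(x,\cdot)-A(x',\cdot)$ is non-zero. It has sum zero, so it is not constant. Hence at least $n-1$ unordered pairs $\{y,y'\}$ have $\beta(y)\ne\beta(y')$. Since
$$\alpha(h)-\alpha(h\circ(x\,x'))=\beta(hx)-\beta(hx'),$$
for each such pair at least $(n-2)!$ permutations taking $\{x,x'\}$ to $\{y,y'\}$ have $\alpha\ne0$.

So at least $(n-1)!/|G|$ coefficients are non-zero. A separating permutant therefore exists whenever
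$$Q(m,r):=\frac{(mr-1)!}{m!^r\,r\cdot3(2m-1)(2m+1)^{r-1}}\ge1.$$
Direct calculation gives
$$Q(1,11)=\frac{3628800}{1948617},\qquad Q(2,6)=\frac{39916800}{10800000},\qquad Q(3,4)=\frac{39916800}{26671680}.$$
For $r\ge4$,
$$\frac{Q(m,r+1)}{Q(m,r)}=\binom{mr+m-1}{m}\frac r{(r+1)(2m+1)}\ge\frac{4(5m-1)}{5(2m+1)}>1.$$
For $m\ge3$,
$$\frac{Q(m+1,4)}{Q(m,4)}\ge\Big(\frac{4m}{m+1}\Big)^4\Big(\frac{2m-1}{2m+3}\Big)^3\ge81\Big(\frac59\Big)^3>1.$$

The case $(m,r)=(1,10)$ follows from a slightly better count. Here $\beta$ is a non-zero integer vector with entries in $[-2,2]$ and sum zero, so it cannot be constant on nine points. Some union of its level sets thus has between two and eight points, which gives at least $16$ pairs. Finally, $16\cdot8!/10=64512>3^{10}$.

The remaining cases are $m\ge3$ with $r\le3$, $m=1$ with $5\le r\le9$, and $m=2$ with $2\le r\le5$.

### A.3. The Case $m\ge3$, $r\le3$

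Write $w_0$ for the weight of $o$, $w_1$ for that of the other points in its block, and $u_s$ for that of the points in block $s\ne1$.

For $r=1$, take all non-identity permutations. Then $w_1=(m-1)!$ does not divide $w_0=(m-1)!-1$, and (A.1) follows.

For $r=2,3$, start with all transpositions within blocks. They give $w_1=1$ and $w_0=r\binom m2-(m-1)\ge m$.

Let $s$ generate $R$, and let $B_t$ be the set of permutations that take each block $x$ onto block $xt$. If $r=2$, add $B_s$. If $r=3$, add the $m!^2$ elements of order $3$ in $B_s$, and all of $B_{s^2}$. Then
$$u_s=\frac{m!^2}m>r\binom m2=w_0+(m-1)w_1.$$
For $r=3$ we also have $u_{s^2}=m!\,u_s\ge(m+1)u_s$. In the order $w_1,w_0,u_s,u_{s^2}$, each weight exceeds the total weight of all earlier suborbits. This proves (A.1).

### A.4. Regular Groups of Orders 5, 6 and 7

Here $X=R$. Call $x^{-1}h(x)$ the *displacement* of $h$ at $x$. The orbit of $h$ has weight at $s$ equal to the number of points with displacement $s$, divided by the order of the centralizer of $h$ in $G$.

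The right translation $\tau_s:x\mapsto xs$ is an orbit by itself, with weight $1$ at $s$ and $0$ elsewhere. For $j\ge2$, let $[s_1,\dots,s_j]$ denote the orbit of the $j$-cycle
$$1\mapsto s_1\mapsto s_1s_2\mapsto\dots\mapsto s_1\cdots s_j=1.$$
If $k$ cyclic shifts fix the word, the weight is $(n-j)/k$ at the identity. At any other $s$, it is the number of occurrences of $s$ divided by $k$. Two words give the same orbit only if they are cyclic shifts of each other.

In $\mathrm{Sym}(3)$, let $a,b$ be distinct involutions, $c=aba$ and $\rho=ba$. The table defines a permutant $H_0$ for each group. Weights are listed at $0,\dots,n-1$ for $\mathbb Z_n$, and at $1,\rho,a,b,c,\rho^2$ for $\mathrm{Sym}(3)$.

| $R$ | Orbits in $H_0$ | Weights |
|---|---|---|
| $\mathbb Z_5$ | $[2,3]$, $[1,1,3]$, $[1,2,2]$, $\tau_0$, $\tau_2$ | $8,3,4,2,0$ |
| $\mathbb Z_6$ | $[2,4]$, $[1,1,4]$, $[1,2,3]$, $[1,3,2]$, $[1,1,1,3]$, $\tau_0$, $\tau_1$, $\tau_2$ | $16,8,4,3,2,0$ |
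| $\mathrm{Sym}(3)$ | $[b,b]$, $[a,b,\rho]$, $[b,c,\rho]$, $[c,a,\rho]$, $[b,a,\rho,\rho]$, $[a,c,\rho,\rho]$, $[b,\rho,b,\rho]$, $\tau_b$ | $16,8,4,6,3,0$ |
| $\mathbb Z_7$ | $[2,5]$, $[3,4]$, $[1,1,5]$, $[1,2,4]$, $[1,4,2]$, $[1,1,2,3]$, $[1,1,3,2]$, $[1,2,1,3]$, $[1,1,1,1,1,2]$, $\tau_1$, $\tau_2$ | $32,16,8,4,3,2,0$ |

In each row, exactly one weight is zero, the others have distinct $2$-adic valuations, and their sum is less than $(n-1)!$.

Take $H=\mathrm{Sym}(X)\setminus H_0$, whose weights are $(n-1)!-w_{H_0}(s)$. Suppose that $\sum_sc_sw_H(s)=0$ with $c_s\in\{0,\pm1\}$. The bound on the sum forces $\sum_sc_s=0$ and $\sum_sc_sw_{H_0}(s)=0$. The valuations then force $c_s=0$ wherever $w_{H_0}(s)\ne0$. So all $c_s$ vanish, and $H$ is separating.

### A.5. Regular Groups of Orders 8 and 9

Choose a normal subgroup $K$ of order $\kappa$ and index $\nu$, where $(\kappa,\nu)=(4,2)$ or $(3,3)$. List $R$ as $s_1,\dots,s_n$, with $K$ first, $s_1=1$, and $s_2$ of order $\nu$. For $n=9$, let the later elements alternate between the two other cosets. Put $D_k=\{s_1,\dots,s_k\}$.

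An orbit has *level* $k$ if its displacements lie in $D_k$ and include $s_k$. We claim that unions of orbits of level $k$ realize every residue modulo $2^k$ as their weight at $s_k$.

Given the claim, choose such unions for $k=n,n-1,\dots,1$ so that the accumulated weight at $s_k$ is $2^{k-1}$ modulo $2^k$. Later choices do not change this weight. The final weights have distinct $2$-adic valuations, so the union is separating.

For $k=1$, the identity proves the claim. For $k=2$, consider the permutations that equal $\tau_{s_2}$ on exactly $i$ left cosets of $\langle s_2\rangle$ and fix all other points. As $i\ge1$ varies, these disjoint permutants have weights $1,3,3,1$ at $s_2$ if $n=8$, and $1,2,1$ if $n=9$. Their subset sums cover all residues modulo $4$.

For $k\ge3$ we use $\tau_{s_k}$ together with a permutant $E_k$ of level $k$ that does not contain it.

*The case $3\le k\le\kappa$.* Let $E_k$ consist of the permutations with displacements in $D_k$ that use $s_k$ on exactly one coset of $K$, and agree on each other coset with some $\tau_s$, $s\in D_{k-1}$. Counting those with $h(1)=s_k$, the weight at $s_k$ is:

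- $3\cdot2=6$ for $(n,k)=(8,3)$;
- $6\cdot3=18$ for $(n,k)=(8,4)$;
- $2\cdot2^2=8$ for $(n,k)=(9,3)$.

Such a permutation either uses $s_k$ at most $\kappa-2$ times, or uses it on a whole coset and commutes with $K$. So each orbit in $E_k$ has weight at most $2$ at $s_k$.

*The case $k>\kappa$.* Let $E_k$ consist of the permutations for which exactly one point of each coset has displacement in $D_k\cap s_kK$, and all other points have displacement in $K$. Put $j=|D_k\cap s_kK|$. The weight at $s_k$ is
$$(\kappa j)^{\nu-1}\big((\kappa-1)!\big)^\nu.$$
For $n=8$ this is $144j$, with $j=k-4$. For $n=9$ it is $72j^2$, with $j=\lfloor k/2\rfloor-1$. Each orbit has weight at most $\nu$ at $s_k$, and some orbit has weight $1$ if $j\ge2$.

In all cases, $E_k$ has weight at least $2^k-2$ at $s_k$, and its orbits have weights at most $3$ there. If one of these weights is at most $2$, then together with the weight $1$ of $\tau_{s_k}$ their subset sums fill an interval containing $0,\dots,2^k-1$.

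Otherwise $n=9$, $k\le5$, and $E_k$ consists of $24$ orbits of weight $3$. The sums $3i$ and $3i+1$, for $0\le i\le24$, cover all residues modulo $32$. This proves the claim.

### A.6. The Case $m=2$, $2\le r\le5$

We use the notation $w_0,w_1,u_s$ of section A.3. Reduction modulo $2$ and then modulo $4$ shows that the following conditions imply (A.1):

- $w_0$ is odd and $w_1\equiv2\pmod4$;
- all $u_s$ are divisible by $4$;
- there is no non-trivial integer relation $\sum_sc_su_s=0$ with $|c_s|\le2$.

Start with all $(2r-1)$-cycles. They give $w_1=u_s=(2r-2)!$.

For an orbit $\Omega\ne\{\mathrm{id}\}$ of the regular group $R$ on $\mathrm{Sym}(R)$, let $\Lambda(\Omega)$ be the set of permutations of $X$ that permute the blocks according to an element of $\Omega$. Let $\Lambda^+(\Omega)$ be the set of its even elements. These are permutants for $G$. They add $2^{r-1}w_\Omega(s)$ and $2^{r-2}w_\Omega(s)$ to $u_s$, respectively. They contain no $(2r-1)$-cycle, since their elements have an even number of fixed points.

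- For $r=2$, add $\Lambda(\tau_s)$ with $s\ne1$. Then $u_s=4$ and $w_1=2$.
- For $r=3$, add $\Lambda(\tau_s)$ for one $s\ne1$. Then $u=4\cdot(7,6)$, which has no forbidden relation.
- For $r=4$, add $\Lambda(\tau_s)$ and $\Lambda(\tau_t)$ for distinct $s,t\ne1$. Also add the $16$ permutations obtained by choosing one point in each block, permuting the chosen points according to $\tau_s$, and fixing the others. Then $u=4\cdot(183,182,180)$. In a relation, reduction modulo $3$ makes the middle coefficient zero, and the other two then vanish.
- For $r=5$, write $R=\mathbb Z_5$ and add $\Lambda^+([1,1,1,2])$, $\Lambda([1,1,3])$, $\Lambda(\tau_1)$ and $\Lambda^+(\tau_3)$. Then $u=8\cdot(5049,5041,5043,5040)$. Reduction modulo $5040$ turns a relation into $9c_1+c_2+3c_3=0$. Hence $c_1=c_2=c_3=0$, and then $c_4=0$.

For $r\ge3$ it remains to adjust $w_1$. The permutations that swap the two points in exactly $i$ blocks and fix all other points add $\binom{r-1}{i-1}$ to $w_1$, and nothing to any $u_s$. For $r=3,4,5$, the subset sums of these binomial coefficients cover all residues modulo $4$. So we can arrange $w_1\equiv2\pmod 4$.

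Finally, for each $r$, add the identity if $w_0$ is even. This completes the proof of Proposition 6.6. $\square$
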